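# DISTRIBUTION-FREE GAINS FROM STUDENTIZATION AND JOINT PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Studentization improves the log predictive density of a Gaussian process (GP) when the model is correct. We show that this improvement does not need the model. We score a predictor by its joint log density on $p$ test responses given $n$ training responses, averaged over all splits of a dataset, and ask how much can be gained on every dataset at once. For GP regression with $p$ proportional to $n$ and $o(n)$ effective degrees of freedom, an explicit safeguarded Studentization asymptotically attains the full model-based gain on every dataset. No predictor can guarantee more. For all $n$ and $p$, every scale-equivariant method that predicts the test responses independently can be beaten on every dataset by a universal multiple of $p(p-1)/\{n(n+p)\}$ nats, and this order is optimal. Finally, a predictor is unimprovable exactly when it consists of the conditionals of one possibly improper density whose Gibbs sampler is recurrent. The ordinary Studentized GP has this property. For $p\ge2$, no Gaussian or Student-$t$ predictor with a nonaffine fitted mean has it.

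## 1 INTRODUCTION

A correction to a predictive distribution is most useful when its benefit survives misspecification. Anonymous (2027) studies Studentization, which integrates out the variance scale shared by a GP prior and its observation noise. That paper gives two kinds of guarantee. Under the GP model, Studentization gains an exact amount $\Delta_{n,p}>0$ in joint predictive log likelihood (PLL), partly by making the test responses dependent. Without the model, its loss is bounded, but no gain is promised. Yet the experiments there, on random splits of real and contaminated data, mostly show gains.

On a single split, a guaranteed gain is impossible, because one probability density cannot exceed another everywhere. Averaging over splits removes this obstruction, since each response then serves both for training and for testing. We therefore ask which predictors can be improved on *every* dataset, and by how much.

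We obtain the following answers.

- Lemma 1 expresses the largest guaranteed gain as a Kullback–Leibler (KL) distance to the nearest scale-invariant joint law.
- Theorem 1 shows that the whole Studentization gain is asymptotically distribution-free, and gives a predictor that attains it.
- Theorem 2 gives a finite-sample dependence gain of optimal order, with no assumption on the data, the marginal predictions or the fitting procedure beyond scale equivariance. It rests on a new information inequality (Lemma 2).
- Theorem 3 characterizes all unimprovable predictors. Corollary 1 applies it to ordinary and robust GPs.

## 2 RELATED WORK

**Predictive densities and recurrence.** Aitchison (1975) compares plug-in and integrated predictions within a model. Liang & Barron (2004) and Bolik & Hofmann (2024) establish minimaxity of right-invariant Bayes predictors. The link between admissibility and recurrence is due to Brown (1971) and Eaton (1992). Komaki (2006), Takanashi & McAlinn (2026) and Li & Komaki (2026) develop it for prediction. These results compare risks over a parametric family, whereas we compare scores on individual datasets. The cutoff functions in our proof of Theorem 3 come from this tradition.

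**Incompatible conditionals.** A predictor for all splits is a system of conditional densities, which need not come from a joint density (Arnold et al., 1999; Heckerman et al., 2000; Muré, 2019). The closest result to ours is Theorem 3 of Takabatake & Akaho (2021). On a finite space, it implies that the conditionals of the stationary law of a pseudo-Gibbs sampler score at least as well as the original ones. We use that inequality in Appendix E. It does not give a positive margin, and a finite space allows neither scale symmetry nor transience of an irreducible chain. The polynomial argument for Corollary 1 follows the treatment of normal conditionals in Arnold et al. (1999).

**Joint prediction and conditional information.** Wen et al. (2021) show why joint predictions matter for decisions. Correlation rounding bounds average conditional mutual information from above (Raghavendra & Tan, 2012), while Lemma 2 bounds it from below. Our proof combines the projection inequality behind the quantum union bound (Gao, 2015) with Le Cam's two-point method. Its local-to-global idea was suggested by trickle-down theorems (Oppenheim, 2018) and by Markov type (Ball, 1992).

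## 3 PRELIMINARIES

### 3.1 PREDICTION OVER RANDOM SPLITS

Fix $N=n+p$ inputs, with $n,p\ge1$. A dataset is a response vector $z\in\mathbb R^N$. A split is a training set $A$ of size $n$, with test set $B=A^c$. We write $\mathbb E_A$ for the average over all $M=\binom Nn$ splits.

A *predictor* $q$ is a family of positive conditional densities $q_A(z_B\mid z_A)$, which may depend on all the inputs. Its score and the *guaranteed gain* over it are

$$\mathrm{PLL}(q,z)=\mathbb E_A\log q_A(z_B\mid z_A),\qquad G(q)=\sup_{q'}\operatorname*{ess\,inf}_z\{\mathrm{PLL}(q',z)-\mathrm{PLL}(q,z)\}.$$

Densities are defined up to null sets, so "every dataset" means Lebesgue-almost every $z$. A gain on every dataset is thus a gain in expected test PLL under random splitting, for every response distribution with a density.

We call $q$ *scale-equivariant* if $q_A(cz_B\mid cz_A)=c^{-p}q_A(z_B\mid z_A)$ for all $c>0$. Any method that standardizes its training responses, and converts its predictions back, has this property.

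### 3.2 GP REGRESSION AND STUDENTIZATION

Let $K$ be the kernel matrix of all $N$ inputs, divided by the noise variance. Put

$$\Omega=(K+I)^{-1},\qquad H=I-\Omega,\qquad \nu_{\rm sm}=\operatorname{Tr}H.$$

The GP mean, covariance shape and fitted scale are

$$m_A=K_{BA}(K_{AA}+I)^{-1}z_A,\qquad V_A=(\Omega_{BB})^{-1},\qquad s_A^2=z_A^\top(K_{AA}+I)^{-1}z_A/n.$$

The ordinary Gaussian and Studentized predictors are $q^{\rm G}_A=\mathcal N(m_A,s_A^2V_A)$ and $q^{\rm St}_A=\mathrm{St}_n(m_A,s_A^2V_A)$. For $n>2$, the model-based gain of Anonymous (2027) is

$$\Delta_{n,p}=D_{\rm KL}(q_A^{\rm St}\,\|\,q_A^{\rm G}),$$

which depends only on $n$ and $p$. With $r^2=(z_B-m_A)^\top V_A^{-1}(z_B-m_A)/s_A^2$, block inversion gives

$$z^\top\Omega z=s_A^2(n+r^2).\tag{1}$$

### 3.3 SCALE-INVARIANT LAWS

A *scale-invariant law* on $\mathbb R^d$ is an almost everywhere positive function $\mu$ with $\mu(cz)=c^{-d}\mu(z)$ and $\int_{1\le\|z\|<e}\mu=1$. If $f(cz)=f(z)$ for all $c>0$, define

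$$\langle f\rangle_\mu=\int f(z)\,\mu(z)\,\mathbf 1\{1\le\|z_S\|<e\}\,dz.\tag{2}$$

This does not depend on the nonempty index set $S$. Indeed, on each ray $\mu$ is uniform in $\log\|z\|$, and the indicator selects an interval of length one.

It follows that the marginals $\mu(z_S)$ are scale-invariant laws, and that conditional expectation given $z_S$ preserves $\langle\cdot\rangle_\mu$. Identities of probability that condition on $z_S$ throughout remain valid, because the measure in (2) is a probability with the same conditionals. We use (2) to define conditional mutual information $I_\mu(\cdot\,;\cdot\mid z_S)$.

On $\mathbb R^N$, write $\mu_A=\mu(z)/\mu(z_A)$ and $T_A=\log(\|z\|/\|z_A\|)$. Let $\mathcal M$ be the set of scale-invariant laws with $\langle T_A\rangle_\mu<\infty$ for all $A$. By (1), the law $\mu^{\rm St}\propto(z^\top\Omega z)^{-N/2}$ has conditionals $q^{\rm St}$. It is bounded on the unit sphere, so it belongs to $\mathcal M$.

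## 4 GUARANTEED GAIN AND SAFEGUARDED PREDICTION

### 4.1 A VARIATIONAL FORMULA

**Lemma 1 (Exact guaranteed gain).** *For every scale-equivariant predictor,*

$$G(q)=\inf_{\mu\in\mathcal M}\mathcal D(\mu,q),\qquad \mathcal D(\mu,q)=\mathbb E_A\big\langle D_{\rm KL}(\mu_A\,\|\,q_A)\big\rangle_\mu .$$

*The supremum defining $G(q)$ can be restricted to scale-equivariant predictors.*

### 4.2 SAFEGUARDED STUDENTIZATION

Studentization alone can lose. If $K=0$ and all $|z_i|$ are equal, then $r^2=p$ on every split, which is where $q^{\rm St}/q^{\rm G}$ is smallest. However, such test residuals are very unlikely under $q^{\rm G}$, and a small amount of probability mass suffices to profit from them.

Put $u=V_A^{-1}(z_B-m_A)/s_A$ and $\delta=\{(1+\nu_{\rm sm})/N\}^{1/4}$. Let $\mathcal E_A$ be the event that

$$\Big|\frac{r^2}p-1\Big|\le\delta,\quad \big|r^2-\|u\|^2-\operatorname{Tr}H_{BB}\big|\le\delta\sqrt N,\quad \Big|\frac1p\sum_iu_i^4-3\Big|\le\delta,\quad \|u\|_\infty\le\log N.\tag{3}$$

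The *safeguarded Studentized predictor* is

$$q_A^+\ \propto\ q_A^{\rm St}+\delta^{-1}\mathbf 1_{\mathcal E_A^c}\,q_A^{\rm G}.\tag{4}$$

Its normalizing constant does not depend on the responses.

## 5 DISTRIBUTION-FREE PREDICTIVE PERFORMANCE

### 5.1 THE STUDENTIZATION GAIN

**Theorem 1 (The full gain on every dataset).** *For all $n>2$ and $p\ge1$, we have $G(q^{\rm G})\le\Delta_{n,p}$. Consider any sequence of kernels and designs with $N\to\infty$, $p/n\to\lambda\in(0,\infty)$ and $\nu_{\rm sm}=o(N)$. Then*

$$\inf_z\{\mathrm{PLL}(q^+,z)-\mathrm{PLL}(q^{\rm G},z)\}=\Delta_{n,p}-o(1)\ \longrightarrow\ \frac{\lambda-\log(1+\lambda)}2,$$

*where the infimum is over all $z$ with $z_A\ne0$ for every $A$.*

Thus the expected gain under the GP model is asymptotically also the best worst-case gain. The responses need not be smooth, random or free of outliers.

Part of this gain can be spent on robustness. Let $q^{\rm R}$ be any robust predictor, fix $\rho\in(0,1)$, and put $w=1-e^{-\rho\Delta_{n,p}}$. A mixture is at least each of its weighted components. Hence $(1-w)q^++wq^{\rm R}$ gains at least $(1-\rho)\Delta_{n,p}-o(1)$ over $q^{\rm G}$ on every dataset. On each individual split, its PLL is also at most $\log(1/w)$ below that of $q^{\rm R}$, which is $O(1/p)$ per response.

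### 5.2 THE DEPENDENCE GAIN

We call $q$ a *product predictor* if $q_A(z_B\mid z_A)=\prod_{i\in B}q_{A,i}(z_i\mid z_A)$. The factors are arbitrary. They may come from a robust GP with learned kernel parameters, a neural network or a tree ensemble.

**Theorem 2 (Universal dependence gain).** *For all $n\ge1$ and $p\ge2$, every scale-equivariant product predictor satisfies*

$$G(q)\ \ge\ \frac{p(p-1)}{2000\,(n+1)(n+p)}.$$

*There is such a predictor with $G(q)\le p(p-1)/\{2n(n+p)\}$.*

By Lemma 1, the lower bound requires control of all scale-invariant laws, including irregular ones that are not mixtures of independent observations. The following inequality provides it.

**Lemma 2 (Scale invariance forces conditional dependence).** *For every $d\ge3$ and every scale-invariant law $\mu$ on $\mathbb R^d$,*

$$\sum_{i\ne j}I_\mu(z_i;z_j\mid z_{-ij})\ >\ 10^{-3},$$

*where the sum is over ordered pairs and $z_{-ij}$ omits coordinates $i$ and $j$.*

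No smoothness or moment condition is required.

### 5.3 UNIMPROVABLE PREDICTORS

We now drop equivariance. Call $q$ *unimprovable* if $\mathrm{PLL}(q',\cdot)\ge\mathrm{PLL}(q,\cdot)$ almost everywhere implies $q'=q$ almost everywhere. Call it *compatible* if $q_A=\mu(z)/\mu(z_A)$ for all $A$, where $\mu$ is one positive, possibly nonintegrable function with finite marginals $\mu(z_A)$.

The *resampling chain* of $q$ repeatedly picks a uniform split and redraws $z_B$ from $q_A(\cdot\mid z_A)$.

**Theorem 3 (Characterization).** *A predictor is unimprovable if and only if it is compatible and its resampling chain is recurrent. Otherwise, some predictor has strictly higher PLL on every dataset.*

**Corollary 1 (Ordinary and robust GPs).**

*(a) The conditionals of any $\mu\in\mathcal M$ are unimprovable. In particular, $q^{\rm St}$ is unimprovable.*

*(b) Let $p\ge2$. Suppose that all $q_A$ are Gaussian, or that all are Student-$t$ with the same fixed degrees of freedom. If the location of some $q_A$ is not almost everywhere affine in $z_A$, then $q$ is strictly improvable on every dataset.*

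A nonconstant affine mean has unbounded influence. Part (b) therefore covers every nonconstant fit of bounded influence, both before and after Studentization.

## 6 DISCUSSION

**Prediction dimension $p$.** The dependence gain is of order $p^2/n^2$ for $2\le p\le n$, and of order $p/n$ beyond that. It is unavailable at $p=1$, although Theorem 3 still applies there.

**Training sample size $n$.** At a fixed test fraction, the joint gains in Theorems 1 and 2 do not vanish as $n$ grows. They are of order $1/n$ per response, like the model-based gain.

**Contamination pattern.** Our theorems allow any contamination introduced before the random split. If only the training responses are contaminated after splitting, the comparison with $q^{\rm R}$ in Section 5.1 still holds, but the positive margins need not.

## 7 CONCLUSION

The Studentization gain can be guaranteed without a sampling model, and a dependence gain of optimal order is available over every scale-equivariant product predictor. Only compatible predictors with recurrent resampling chains admit no improvement.

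Several limits remain. Theorem 1 is asymptotic and uses a kernel that does not depend on the responses. We have not found the best constant in Theorem 2. The improvements in Theorems 2 and 3 are not given by efficient algorithms, and Corollary 1(b) gives no uniform margin.

## A TOOLS FOR THE PROOFS

The results in this section are known.

**Theorem A.1 (Minimax; Fan, 1953).** *Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be convex. If $F:X\times Y\to\mathbb R$ is affine in each argument and continuous in the first, then $\max_X\inf_YF=\inf_Y\max_XF$.*

**Theorem A.2 (Sampling without replacement; Hájek, 1960).** *The sum of a simple random sample of size $p$ from $a_1,\dots,a_N$ has variance $\frac{p(N-p)}{N(N-1)}\sum_i(a_i-\bar a)^2$. The standardized sum converges in law to $\mathcal N(0,1)$ if $p/N$ has a limit in $(0,1)$ and $\max_i(a_i-\bar a)^2/\sum_i(a_i-\bar a)^2\to0$.*

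**Theorem A.3 (Products of projections; see Gao, 2015).** *For orthogonal projections $E_1,\dots,E_k$ on a real Hilbert space,*

$$(f,\,f-E_k\cdots E_1f)\le2\sum_j\|f-E_jf\|^2.$$

For completeness, let $x$ be the left side and $e$ the sum on the right. Put $f_0=f$ and $f_j=E_jf_{j-1}$. By Cauchy–Schwarz and Pythagoras,

$$x=\sum_j(f-E_jf,\,f_{j-1}-f_j)\le\sqrt{e\,(\|f\|^2-\|f_k\|^2)}.$$

Since $\|f\|^2-\|f_k\|^2=2x-\|f-f_k\|^2\le2x$, we get $x\le2e$.

**Theorem A.4 (Meyn & Tweedie, 2009, Theorems 8.0.1, 9.0.1 and 10.4.9).** *A Markov chain $P$ on $\mathbb R^N$ with maximal irreducibility measure $\psi$ is either transient or recurrent. If it is transient, countably many sets $D$ with $\sup_z\sum_kP^k(z,D)<\infty$ cover the space. If it is recurrent, it hits each $\psi$-positive set almost surely from $\psi$-almost every point, and it has a $\sigma$-finite invariant measure equivalent to $\psi$.*

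**Theorem A.5 (Kober, 1958).** *For $a_1,\dots,a_M\ge0$, let $\Phi(a)=M^{-1}\sum_ia_i^2-\prod_ia_i^{2/M}$. Then*

$$0\le\Phi(a)\le M^{-1}\sum_{i<j}(a_i-a_j)^2,$$

*and $\Phi(a)=0$ only if all $a_i$ are equal.*

## B PROOF OF LEMMA 1

### B.1 PROOF SKETCH

Averaging over a slowly damped scale-invariant law gives the upper bound. The minimax theorem gives the lower bound.

### B.2 PROOF

**Upper bound.** Fix $\mu\in\mathcal M$ with $\mathcal D(\mu,q)<\infty$. Let $\phi_L(t)=e^{-|t|/L}$ and

$$\tilde\mu(z)=\phi_L(\log\|z\|)\,\mu(z)/(2L).$$

This is a probability density under which scale-invariant functions have mean $\langle\cdot\rangle_\mu$. Replacing $\|z\|$ by $\|z_A\|$ changes $\log\phi_L$ by at most $T_A/L$. Jensen's inequality therefore gives

$$\log(\tilde\mu_A/\mu_A)\le\{T_A+\mathbb E_\mu[T_A\mid z_A]\}/L.$$

For any predictor $q'$, nonnegativity of KL divergence yields

$$\mathbb E_A\int\tilde\mu\log\frac{q_A'}{q_A}\le\mathbb E_A\int\tilde\mu\log\frac{\tilde\mu_A}{q_A}\le\mathcal D(\mu,q)+\frac2L\,\mathbb E_A\langle T_A\rangle_\mu .$$

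The left side is at least the essential infimum of the gain of $q'$. Let $L\to\infty$.

**Lower bound.** By (2), the functions $\omega^A\propto\|z_A\|^{-n}q_A(z_B\mid z_A)$ can be normalized to scale-invariant laws. The law

$$\omega\propto e^{-\sum_AT_A}\min_A\omega^A$$

belongs to $\mathcal M$ and satisfies $\omega\le C\omega^A$ for some $C$ and all $A$. Let $Y\subset\mathcal M$ be the convex set of laws $\mu$ for which $\log(\mu/\omega)$ is bounded.

Fix $\kappa\in(0,1)$. Let $X$ consist of the tuples $(g_A)$ of scale-invariant functions with

$$g_A\ge\log\kappa,\qquad\int q_Ae^{g_A}\,dz_B\le1\quad\text{almost everywhere}.$$

These constraints give $\langle e^{g_A}\rangle_\omega\le C$, so $X$ is bounded in the $L^2$ space of $\langle\cdot\rangle_\omega$. It is convex, and it is closed by Fatou's lemma. Hence it is weakly compact.

Apply Theorem A.1 to $F(g,\mu)=\langle\mathbb E_Ag_A\rangle_\mu$. For fixed $\mu$, the choice $e^{g_A}=\kappa+(1-\kappa)\mu_A/q_A$ gives $F\ge\mathcal D(\mu,q)+\log(1-\kappa)$. Thus some $g\in X$ satisfies

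$$\operatorname*{ess\,inf}_z\mathbb E_Ag_A=\inf_{\mu\in Y}F(g,\mu)\ge\inf_{\mu\in\mathcal M}\mathcal D(\mu,q)+\log(1-\kappa).$$

Normalizing $q_Ae^{g_A}$ gives a scale-equivariant predictor and can only increase the score. Let $\kappa\to0$. □

## C PROOF OF THEOREM 1

### C.1 PROOF SKETCH

If (3) fails on a nonvanishing fraction of splits, the safeguard gives an unbounded gain. Otherwise, the residuals of the whole dataset have nearly Gaussian second and fourth moments. Random splitting then makes $r^2$ fluctuate as much as it does under the model.

### C.2 PROOF

Lemma 1 with $\mu=\mu^{\rm St}$ gives $G(q^{\rm G})\le\Delta_{n,p}$.

**The limit of $\Delta_{n,p}$.** We have $\log(q_A^{\rm St}/q_A^{\rm G})=\ell(r^2)$, where

$$\ell(t)=\log\frac{\Gamma(N/2)}{\Gamma(n/2)}-\frac p2\log\frac n2+\frac t2-\frac N2\log\Big(1+\frac tn\Big),\qquad \ell'(t)=\frac{t-p}{2(n+t)}.$$

So $\ell$ is minimized at $p$, and Stirling's formula gives $\ell(p)\to-\frac12\log(1+\lambda)$. Taking the expectation under $q_A^{\rm St}$, with $\psi$ the digamma function, gives

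$$\Delta_{n,p}-\ell(p)=\frac p{n-2}-\frac N2\Big\{\psi\Big(\frac N2\Big)-\psi\Big(\frac n2\Big)-\log\frac Nn\Big\}\longrightarrow\frac\lambda2 .$$

**The normalizing constant.** Under $q^{\rm G}_A$ we have $u=\Omega_{BB}^{1/2}v$ with $v\sim\mathcal N(0,I_p)$. Consider the four statistics in (3).

- $r^2=\|v\|^2$ has mean $p$ and variance $2p$.
- $r^2-\|u\|^2=v^\top H_{BB}v$ has mean $\operatorname{Tr}H_{BB}$ and variance at most $2\nu_{\rm sm}$.
- $p^{-1}\sum_iu_i^4$ has mean $3p^{-1}\sum_{i\in B}(1-H_{ii})^2=3-O(\delta^4)$. Its variance is at most $240/p$ by the Gaussian Poincaré inequality.
- $\|u\|_\infty$ exceeds $\log N$ with probability at most $2pe^{-(\log N)^2/2}$.

Chebyshev's inequality gives $q_A^{\rm G}(\mathcal E_A^c)=O(\delta^2)$ uniformly in $A$. The normalizing constant in (4) is therefore $1+O(\delta)$.

**Reduction to typical splits.** Take any sequence of datasets. All the predictors are scale-equivariant, so assume $z^\top\Omega z=N$. From now on, only the split is random. Let $\alpha$ be the fraction of splits on which (3) fails. The gain of $q^+$ is at least

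$$\alpha\log(1/\delta)+(1-\alpha)\ell(p)+\mathbb E_A\big[\{\ell(r^2)-\ell(p)\}\mathbf 1_{\mathcal E_A}\big]-O(\delta).\tag{5}$$

This tends to infinity along any subsequence on which $\alpha$ is bounded away from zero. We may therefore assume $\alpha\to0$. It remains to show that the expectation in (5) has lower limit at least $\lambda/2$.

**Moments of the residuals.** The vector $e=\Omega z$ does not depend on the split, and $e_B=s_Au$. On $\mathcal E_A$, equation (1) gives $s_A^2=N/(n+r^2)=1+o(1)$. Hence, uniformly on $\mathcal E_A$ and for large $N$,

$$\frac1p\sum_{i\in B}e_i^2=1+o(1),\qquad\frac1p\sum_{i\in B}e_i^4=3+o(1),\qquad\|e_B\|_\infty\le2\log N.$$

Each index belongs to $B$ with probability $p/N$, which eventually exceeds $\alpha$. Thus $\|e\|_\infty\le2\log N$. By Theorem A.2, both sample averages have variance $O(\log^8N/N)$. Their expectations must therefore satisfy

$$\frac1N\sum_{i=1}^Ne_i^2\to1,\qquad\frac1N\sum_{i=1}^Ne_i^4\to3.$$

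Let $W=\sum_{i\in B}e_i^2$. Theorem A.2 now gives $\operatorname{Var}W\sim2pn/N$, and $\xi=(W-\mathbb E_AW)/\sqrt{\operatorname{Var}W}$ converges in law to $\mathcal N(0,1)$.

**Fluctuation of $r^2$.** The quantity $\operatorname{Tr}H_{BB}$ has mean $\bar h=p\nu_{\rm sm}/N=o(N)$ and variance at most $\nu_{\rm sm}=o(N)$. By (3),

$$W=s_A^2\|u\|^2=\frac{N(r^2-\bar h)}{n+r^2}+o_P(\sqrt N)=p-\bar h+\frac{n+\bar h}{n+r^2}\,(r^2-p)+o_P(\sqrt N).$$

Define the deterministic number $b=(\mathbb E_AW-p+\bar h)/\sqrt{\operatorname{Var}W}$. On $\mathcal E_A$, the formula for $\ell'$ gives

$$\ell(r^2)-\ell(p)=(1+o(1))\frac{(r^2-p)^2}{4N}=\Big(\frac\lambda2+o(1)\Big)\big(\xi+b+o_P(1)\big)^2.$$

Every subsequence has a further subsequence on which $b\to b_\infty\in[-\infty,\infty]$. Along it, Fatou's lemma for convergence in law bounds the lower limit of the expectation in (5) from below by $\frac\lambda2(1+b_\infty^2)\ge\frac\lambda2$. The sequence of datasets was arbitrary, so the bound holds for the infimum over $z$. □

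## D PROOFS OF LEMMA 2 AND THEOREM 2

### D.1 PROOF SKETCH

Associate with $z$ the product $\pi_z$ of its one-coordinate conditionals. If the total conditional information is small, one Gibbs sweep draws approximately from $\pi_z$ and barely changes $\pi_z$. A single draw then identifies $\pi_z$ accurately. This is impossible, because it would also distinguish $\pi_z$ from a nearby rescaling.

### D.2 PROOF OF LEMMA 2

Write $I_{ij}$ for the summands and $\varepsilon$ for their sum, which we may assume finite. All conditionals are defined and equivariant outside a null cone, which we discard.

**Conditionals as Hilbert space vectors.** Let $(U_cg)(x)=c^{-1/2}g(x/c)$, a unitary operator on $L^2(\mathbb R)$. Consider the Hilbert space of maps $F:\mathbb R^d\to L^2(\mathbb R)$ with $F(cz)=U_cF(z)$ and inner product $\langle(F,F')_{L^2}\rangle_\mu$. Conditional expectation given $z_{-j}$ preserves equivariance and $\langle\cdot\rangle_\mu$. It is therefore an orthogonal projection $E_j$ on this space.

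Let $F_i(z)$ be the square root of the conditional density of $z_i$ given $z_{-i}$. Then $E_iF_i=F_i$. For $j\ne i$, the square root of the conditional density of $z_i$ given $z_{-ij}$ lies in the range of $E_j$. Since $\|\sqrt f-\sqrt g\|_2^2\le D_{\rm KL}(f\|g)$ for densities $f$ and $g$,

$$\|F_i-E_jF_i\|^2\le I_{ij}.$$

**A sweep barely changes the conditionals.** Start from $Z^0=z$, and obtain $Z^j$ from $Z^{j-1}$ by redrawing coordinate $j$ from its conditional. Write $\mathbb E_z$ for expectation over this sweep, and $\mathbb E=\langle\mathbb E_z\,\cdot\rangle_\mu$. Each $F_i(z)$ is a unit vector, so Theorem A.3 gives, for all $i$ and $k$,

$$\mathbb E\|F_i(Z^k)-F_i(z)\|_2^2=2(F_i,\,F_i-E_1\cdots E_kF_i)\le4\sum_{j\ne i}I_{ij}.\tag{6}$$

Define the product density $\pi_z(x)=\prod_iF_i(z)(x_i)^2$ and the pseudometric $h(z,x)=\|\sqrt{\pi_z}-\sqrt{\pi_x}\|_2$. Squared Hellinger distance is subadditive over products, so

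$$\mathbb E\,h(z,Z^d)^2\le4\varepsilon.\tag{7}$$

**A sweep nearly samples from the product.** Let $\kappa_z$ be the density of $Z^d=(x_1,\dots,x_d)$. Put

$$L_k=\prod_{i\le k}\frac{F_i(z)(x_i)}{F_i(Z^{i-1})(x_i)},\qquad\eta_k=\|F_k(Z^{k-1})-F_k(z)\|_2^2 .$$

Then $L_k^2$ is a martingale with mean one, and $L_d^2=\pi_z/\kappa_z$. The conditional mean of $L_k$ given the past is $L_{k-1}(1-\eta_k/2)$.

Let $\tau$ be the first $k$ with $L_k\ge2$, or $d$ if there is none. Optional stopping gives

$$\mathbb E_z(1-L_\tau)^2=2-2\,\mathbb E_zL_\tau=\sum_k\mathbb E_z\big[L_{k-1}\eta_k\mathbf 1\{\tau\ge k\}\big]\le2\sum_k\mathbb E_z\eta_k .$$

By (6), $\mathbb E(1-L_\tau)^2\le8\varepsilon$. Also $(1-L_d^2)_+\le2|1-L_\tau|$, whether or not $\tau=d$. Hence the total variation distance satisfies

$$\big\langle\mathrm{TV}(\kappa_z,\pi_z)\big\rangle_\mu=\mathbb E(1-L_d^2)_+\le\sqrt{32\varepsilon}.\tag{8}$$

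**One draw cannot identify the scale.** Let $C_z=\{x:h(z,x)<1/4\}$. The density $\pi_{cz}$ is the dilation of $\pi_z$ by $c$. Dilations of $L^2(\mathbb R^d)$ are strongly continuous and tend weakly to zero as $c\to\infty$. Thus $h(z,cz)$ moves continuously from $0$ towards $\sqrt2$, and we can choose $c$ with $h(z,cz)=1/2$.

The sets $C_z$ and $C_{cz}=cC_z$ are disjoint, and $\pi_{cz}(C_{cz})=\pi_z(C_z)$. Since $\mathrm{TV}(\pi_z,\pi_{cz})\le h(z,cz)$,

$$\pi_z(C_z)\le\pi_{cz}(C_z)+\tfrac12\le1-\pi_z(C_z)+\tfrac12 .$$

So $\pi_z(C_z^c)\ge1/4$. Combining this with (7), (8) and Markov's inequality gives

$$\tfrac14\le\big\langle\kappa_z(C_z^c)+\mathrm{TV}(\kappa_z,\pi_z)\big\rangle_\mu\le64\varepsilon+\sqrt{32\varepsilon}.$$

The right side is below $0.243$ when $\varepsilon\le10^{-3}$. □

### D.3 PROOF OF THEOREM 2

Fix $\mu\in\mathcal M$ and order the test indices as $b_1,\dots,b_p$. The product density closest to $\mu_A$ in the sense of $D_{\rm KL}(\mu_A\|\cdot)$ is the product of its marginals. The chain rule therefore gives

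$$\big\langle D_{\rm KL}(\mu_A\|q_A)\big\rangle_\mu\ge\sum_{1\le l<k\le p}I_\mu(z_{b_k};z_{b_l}\mid z_A,z_{b_1},\dots,z_{b_{l-1}}).$$

Average over the split and the ordering. The $(l,k)$ term involves a set of $n+l+1\ge3$ indices, within which $(b_k,b_l)$ is a uniform ordered pair. Applying Lemma 2 to the marginal of $\mu$ on that set gives

$$\mathcal D(\mu,q)\ge\sum_{l<k}\frac{10^{-3}}{(n+l)(n+l+1)}=10^{-3}\sum_{k=1}^p\frac{k-1}{(n+1)(n+k)}\ge\frac{p(p-1)}{2000(n+1)N}.$$

Lemma 1 proves the lower bound.

For the upper bound, put $t_i=\log|z_i|$ and take

$$\mu\propto\prod_i|z_i|^{-1}\exp\Big\{-\frac12\sum_i(t_i-\bar t)^2\Big\},$$

which belongs to $\mathcal M$. Let $q_A$ be the product of the marginals of $\mu_A$. Given $z_A$, the test signs are independent and uniform, and $t_B$ is Gaussian with covariance $I+\mathbf 1\mathbf 1^\top/n$. Therefore

$$G(q)\le\frac p2\log\Big(1+\frac1n\Big)-\frac12\log\Big(1+\frac pn\Big)=\frac12\sum_{k=1}^p\log\Big(1+\frac{k-1}{n(n+k)}\Big)\le\frac{p(p-1)}{2nN}.\qquad\square$$

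## E PROOFS OF THEOREM 3 AND COROLLARY 1

### E.1 PROOF SKETCH

The conditionals of a subinvariant density improve the score weakly. A superharmonic function turns any nontrivial weak improvement into a strict one. In the compatible recurrent case, cutoff functions of vanishing energy exclude all improvements.

### E.2 PROOF OF THEOREM 3

Choose everywhere positive versions of the densities. Let $P_Af=\int q_Af\,dz_B$ and $P=\mathbb E_AP_A$. With positive probability, $N$ steps redraw every coordinate, so Lebesgue measure is an irreducibility measure. It is maximal because $P$ preserves absolute continuity: a density $\pi$ is mapped to $\pi P=\mathbb E_A[\pi(z_A)q_A]$.

**From weak to strict improvement.** Suppose $q'\ne q$ scores at least as well as $q$. Then so does the family $r_A=\sqrt{q_Aq_A'}$ of subprobability densities. Define $R_A$ and $R$ from $r_A$ as above. By Cauchy–Schwarz, $1-R1\ge0$, with strict inequality on a set of positive measure.

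Put $f=\sum_{k\ge0}2^{-k}R^k1$, which takes values in $[1,2]$. By irreducibility,

$$f-Rf=\sum_{k\ge0}2^{-k}R^k(1-R1)>0.$$

The predictor $r_Af/R_Af$ gains at least $\log f-\mathbb E_A\log R_Af\ge\log(f/Rf)>0$ over $q$.

**Transient or incompatible predictors.** Suppose $\pi$ is positive and finite almost everywhere, with $\pi P\le\pi$. Its marginals $\pi(z_A)$ are then finite almost everywhere. By Jensen's inequality, its conditionals gain

$$\log\pi-\mathbb E_A\log\{\pi(z_A)q_A\}\ge\log(\pi/\pi P)\ge0.\tag{9}$$

If $P$ is transient, take $\pi=\sum_{k\ge0}\varphi P^k$ for a positive probability density $\varphi$. It is finite almost everywhere by Theorem A.4. Since $\pi-\pi P=\varphi>0$, the gain in (9) is strictly positive.

If $P$ is recurrent and $q$ is incompatible, take the invariant density from Theorem A.4. Its conditionals differ from $q$, so the preceding step makes the improvement strict.

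**Compatible recurrent predictors.** Let $q$ be the conditionals of $\mu$. Each $P_A$ is an orthogonal projection on $L^2(\mu)$. We first construct a sequence of nonnegative functions $f_A(z_A)\in L^2(\mu)$ such that

$$f_A\to1\ \text{ almost everywhere},\qquad\|f_A-f_{A'}\|_{L^2(\mu)}\to0\quad\text{for all }A,A'.\tag{10}$$

Choose $D$ with $0<\int_D\mu<\infty$, and let $\tau_D\ge0$ be its hitting time. For $0<t<1$, put $f(z)=\mathbb E_z\,t^{\tau_D}$. This function is bounded by one and by $\sum_kt^kP^k\mathbf 1_D\in L^1(\mu)$. It equals $1$ on $D$ and $tPf$ off $D$. By recurrence, it increases to one almost everywhere as $t\uparrow1$. Hence

$$\mathbb E_A\|f-P_Af\|^2=(f,f-Pf)\le(f,f-tPf)=\int_D(1-tPf)\,\mu\longrightarrow0.$$

So $f_A=P_Af$ satisfies (10).

Now suppose $q'$ scores at least as well as $q$, and put $v_A=\sqrt{q_A'/q_A}$. Then $\prod_Av_A\ge1$, and $\|v_Af_A\|=\|f_A\|$ because $q_A'$ integrates to one. Thus the arithmetic-mean terms of $\Phi((v_Af_A)_A)$ and $\Phi((f_A)_A)$ have equal integrals, while the geometric-mean term of the former is at least that of the latter. Theorem A.5 and (10) give

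$$\int\Phi\big((v_Af_A)_A\big)\,\mu\le\int\Phi\big((f_A)_A\big)\,\mu\longrightarrow0.$$

By Fatou's lemma, $\Phi((v_A)_A)=0$ almost everywhere. The $v_A$ are therefore equal, and so each is at least one. Since $q_A'$ and $q_A$ both integrate to one, $q'=q$. □

### E.3 PROOF OF COROLLARY 1

**(a)** The last argument used only compatibility and (10). For $\mu\in\mathcal M$, take $f_A=\phi_L(\log\|z_A\|)$, with $\phi_L$ as in Appendix B. Since $\|\phi_L\|_2^2=L$ and $\|\phi_L'\|_2^2=1/L$, integration along rays gives

$$\|f_A-\phi_L(\log\|z\|)\|_{L^2(\mu)}^2\le\big\langle\min\{T_A^2/L,\,4L\}\big\rangle_\mu .$$

The integrand is at most $2T_A$ and tends to zero as $L\to\infty$. Dominated convergence gives (10).

**(b)** By Theorem 3, it suffices to show that compatibility forces an affine location. Suppose $q$ is compatible with $\mu$. Put $J=-\log\mu$ in the Gaussian case, and $J=\mu^{-2/(\nu+p)}$ in the Student-$t$ case with $\nu$ degrees of freedom.

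Every pair of indices lies in some test set. Hence, for almost every value of the other coordinates, $J$ is almost everywhere a quadratic polynomial in $(z_i,z_j)$ with positive definite Hessian. Lagrange interpolation in each coordinate in turn is valid for almost every choice of three nodes per coordinate, by Fubini's theorem. It shows that $J$ agrees almost everywhere with a polynomial in $z$.

Each monomial has degree at most two in any pair of variables. So $J$ is $\sum_ic_iz_i^2$, with constant $c_i$, plus a polynomial that is affine in each variable. Positive definiteness gives $|\partial_i\partial_jJ|\le2\sqrt{c_ic_j}$ for $i\ne j$, and a bounded polynomial is constant. Thus $J$ has total degree two. The location of $q_A$ is the minimizer of $J$ over $z_B$, which is affine in $z_A$. □
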